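\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimum cost of mixing in closed containers at low Reynolds and large P\'eclet number}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how much energy a stirring device must dissipate to erase the mutual information between the initial and final positions of a tracer in a closed container, to leading order at large P\'eclet number $\Pe$. A device is a fixed finite set of smooth incompressible flows with independently controlled amplitudes. For every planar device satisfying a Lie-bracket controllability condition, the least information left after time $T$ at dissipation $\sigma$ per unit area is $(\ln\Pe-\cC\sqrt{\sigma T/2\eta})_++o(\ln\Pe)$. Here $\eta$ is the viscosity and $\cC>0$ is a capacity, defined by the stretching that the device produces without diffusion. Complete mixing in total variation becomes possible where the leading term vanishes. In three dimensions we locate this energy threshold for each controllable device within a factor $16/9$. Its infimum over devices, with body forces allowed, is exactly $4(\eta/T)\ln^2\Pe$ in two dimensions and $\frac{27}{4}(\eta/T)\ln^2\Pe$ in three, to leading order.
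\end{abstract}

\maketitle

In a Stokes flow, every motion of the fluid can be undone by running the actuators backwards \cite{purcell}. Stirring therefore destroys no information by itself. It stretches the fluid until diffusion can do so \cite{villermaux}, and this stretching is paid for in viscous dissipation. How small the payment can be made is a basic question for microreactors, ciliary flows and other systems that rely on chaotic advection \cite{aref}.

Much is known about scaling. A bound on the mean square velocity gradient limits patterns to exponential refinement, and the time needed to dissipate them grows at least logarithmically with the P\'eclet number \cite{crippa,seis}. Particular random and periodic flows attain this order \cite{bbps,elm}, although with constants that do not match the bounds. Sharp constants are known for some prescribed linear and piecewise linear maps \cite{fannjiang,iyer}. On the design side, protocols have been optimised instant by instant for a given pattern \cite{lin}, or by maximising the entropy of the non-diffusive flow \cite{dalessandro}.
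Shi, Golestanian and Vilfan proposed the mutual information between initial and final tracer positions as an objective that needs no choice of pattern \cite{shi}. Cocconi, Shi and Vilfan minimised it exactly for a single linear planar flow in an unbounded fluid, where the tracer distribution is Gaussian \cite{cocconi}. They left open the cases of finite containers, several independent controls and three dimensions.

Here, we treat these three extensions together, for nonlinear flows at large P\'eclet number. In a finite container one can ask for the cost of erasing \emph{all} the information. Long before that point, a cloud of tracers has been folded many times and the Gaussian description is lost. We show that the optimum nevertheless obeys a simple law, analogous to Shannon's coding theorem \cite{shannon}. A controllable planar device has a capacity, measured in nats per unit strain. No protocol exceeds it, and a randomised protocol approaches it until the container is mixed. In higher dimensions we obtain upper and lower capacities, whose suprema over devices coincide and can be computed.\\

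\paragraph*{General framework ---}Let $V\subset\mathbb R^d$, $d\ge2$, be a bounded connected open container with a smooth wall, and choose the unit of length so that its volume is one. A \emph{device} is the span of finitely many smooth divergence-free fields $u_i$ on $\overline V$, its \emph{modes}, which are tangent to the wall. We assume that it contains no non-zero rigid motion. A \emph{protocol} $\{\omega_i(t)\}_0^T$ produces the flow $v=\sum_i\omega_i(t)u_i(x)$. By linearity, a Stokes flow driven by finitely many wall velocities or body forces has this form.

A tracer starts from a uniformly distributed point, obeys
\begin{equation}\label{eq:sde}
 dX_t=v(X_t,t)\,dt+\sqrt{2D}\,dW_t ,
\end{equation}
and is reflected at the wall. Let $p(x,y)$ be the density of $X_T$ given $X_0=x$. The mutual information and the mean total variation distance from equilibrium are
\begin{equation}
 I=\iint p\ln p ,\qquad \Delta=\frac12\iint|p-1| .
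\end{equation}
We set $\Pe=1/(DT)$, so that $I=\frac d2\ln\Pe+O(1)$ without stirring. We speak of \emph{complete mixing} when $\Delta\to0$ as $\Pe\to\infty$.

Let $\E=(\nabla v+\nabla v^T)/2$ and $\|\E\|^2=\int_V\E\!:\!\E$. The dissipation and the total strain of a protocol are
\begin{equation}\label{eq:cost}
 \sigma=2\eta\int_0^T\!\|\E\|^2dt,\quad
 \ell=\int_0^T\!\|\E\|\,dt\le\sqrt{\frac{\sigma T}{2\eta}} .
\end{equation}

We call a device \emph{controllable} if the Lie algebra generated by its modes contains
\begin{itemize}
\item[(H1)] fields with any prescribed velocities at any two distinct points of $V$;
\item[(H2)] fields with any prescribed velocity and traceless velocity gradient at any point of $V$.
\end{itemize}
Neither condition concerns points on the wall.

An example is a disc whose tangential wall velocity is a combination of the first four harmonics. After rescaling to $|\zeta|<1$ in the complex plane, the Stokes stream functions are $(1-|\zeta|^2)\,\mathrm{Re}\,P(\zeta)$, with $\deg P\le4$ and $P(0)=0$. Hermite interpolation makes $P$ vanish at two given points with arbitrary derivatives, which gives (H1). A double zero of $P$ is a stagnation point with an arbitrary pure strain. The bracket of two such fields supplies the rotation, which gives (H2).\\

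\paragraph*{Capacity of a device ---}For a matrix $A$ with singular values $s_1\ge\dots\ge s_d$ and unit determinant, put $J_k(A)=s_1\cdots s_k$ and $J(A)=\max_kJ_k(A)$. Define
\begin{align}
 \cC_+&=\lim_{\ell\to\infty}\frac1\ell\sup_\Phi\int_V\ln J(\nabla\Phi),\\
 \cC_-&=\max_k\lim_{\ell\to\infty}\frac1\ell\sup_\Phi\int_V\ln J_k(\nabla\Phi),
\end{align}
where $\Phi$ runs over the noiseless flow maps of protocols with total strain at most $\ell$. The suprema are subadditive in $\ell$, because $J$ and $J_k$ are submultiplicative and the maps preserve volume. Hence the limits exist and equal the infima over $\ell$.

In the plane $J=J_1$, and there is a single \emph{capacity} $\cC=\cC_+=\cC_-$. In three dimensions $\ln J_1$ and $\ln J_2$ are within a factor two of each other. Thus $\ln J\le\frac23(\ln J_1+\ln J_2)$ and
\begin{equation}\label{eq:43}
 \cC_-\le\cC_+\le\tfrac43\,\cC_-\qquad(d=3).
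\end{equation}

\paragraph*{Optimal protocols under fixed dissipation ---}Let $I_*$ and $\Delta_*$ be the infima of $I$ and $\Delta$ over all protocols of duration $T$ with dissipation at most
\begin{equation}\label{eq:budget}
 \sigma=\frac{2\eta}{T}\,(b\ln\Pe)^2 .
\end{equation}
The protocols may depend on $\Pe$ in any way.

\begin{theorem}\label{thm:main}
Fix a device and $b>0$, and let $\Pe\to\infty$.

\noindent(i) For every device,
\begin{equation}
 \liminf\frac{I_*}{\ln\Pe}\ge\Big(\frac d2-\cC_+b\Big)_+ ,
\end{equation}
and $\liminf\Delta_*>0$ if $\cC_+b<d/2$.

\noindent(ii) For every controllable device, $\cC_->0$,
\begin{equation}\label{eq:ach}
 \limsup\frac{I_*}{\ln\Pe}\le\Big(\frac d2-\cC_-b\Big)_+ ,
\end{equation}
and $\Delta_*\to0$ if $\cC_-b>d/2$.

Both parts also hold under the constraint $\ell\le b\ln\Pe$ on total strain in place of \eqref{eq:budget}.
\end{theorem}

For a controllable planar device the two bounds coincide:
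\begin{equation}\label{eq:law}
 I_*=\bigg(\ln\Pe-\cC\sqrt{\frac{\sigma T}{2\eta}}\bigg)_++o(\ln\Pe).
\end{equation}
The error is uniform in $\sigma$, since $I_*$ is monotone in $\sigma$. The threshold for complete mixing is
\begin{equation}\label{eq:threshold}
 \sigma_*=\frac{2\eta}{\cC^2T}\ln^2\Pe .
\end{equation}
In three dimensions, Eq.~\eqref{eq:43} locates the corresponding threshold within a factor $16/9$.

Part (i) is proved in Appendix~\ref{a:converse} by counting the cells that a tracer can reach, as in Ruelle's entropy inequality \cite{ruelle}. Part (ii) is the main difficulty. A motion with large mean stretching may stretch only part of the fluid, may undo its work when repeated, or may fold a cloud of tracers back onto itself.

One construction removes all three obstacles. We choose a long motion $\Phi$ that nearly attains the supremum defining $\cC_-$, and alternate it with independent random \emph{strokes}. A stroke is built from sequences in which the device performs a motion, applies one mode with a small random amplitude, and retraces the motion. By kinematic reversibility its net effect is a small random deformation, rich enough to move any two tracers in the bulk independently (Appendix~\ref{a:stroke}). Its cost is negligible compared with that of $\Phi$. The sum $h$ of the positive Lyapunov exponents per cycle, divided by the strain allotted to a cycle, then approaches $\cC_-$ (Appendix~\ref{a:exponents}).

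We control overlaps through $\iint p^2$, which counts pairs of trajectories with the same initial and final points. After atypical trajectories are removed, pairs that stay close during $n$ cycles contribute at most about $\Pe^{d/2}e^{-hn}$ (Appendix~\ref{a:pairs}). Once this is small, the other pairs contribute essentially their equilibrium value (Appendix~\ref{a:finish}). The use of two-point randomness to exclude overlaps goes back to Ledrappier and Young \cite{ly}, and restriction to typical paths is familiar from the cutoff of Markov chains \cite{bcs}. Randomness serves only to find the protocol: $I$ and $\Delta$ are evaluated for a fixed, known sequence of strokes.\\

\paragraph*{Bounds on the capacity ---}The volume of a material $k$-plane with orthogonal projector $\Pi$ changes at the logarithmic rate $\E\!:\!\Pi$. Since $\E$ is traceless and $|\Pi-\frac kd\mathbb I|^2=k(d-k)/d$,
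\begin{equation}\label{eq:cd}
 |\E\!:\!\Pi|\le c_d|\E|,\qquad c_d=\sqrt{\lfloor d^2/4\rfloor/d}.
\end{equation}
Integrating along trajectories and over $V$ gives $\cC_+\le c_d$. Approaching equality requires a nearly uniform strain that stays aligned with the same material directions. This is possible even in a closed container.

\begin{theorem}\label{thm:universal}
In every container, $\cC_+\le c_d$ for all devices, and there are controllable devices, with modes vanishing at the wall, for which $\cC_-$ is arbitrarily close to $c_d$.
\end{theorem}

The devices of Appendix~\ref{a:laminate} are driven by body forces and create layers within layers, like the self-accommodating twins of martensite \cite{ball,bhattacharya}. Together, the two theorems identify the infimum of the budgets \eqref{eq:budget} at which some fixed device mixes completely. It is $b=d/(2c_d)$, that is,
\begin{equation}\label{eq:universal}
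 \sigma_{\min}=\frac\eta T\ln^2\Pe\times
 \begin{cases}4&(d=2),\\ 27/4&(d=3),\end{cases}
\end{equation}
whatever the shape of the container. The planar rate $c_2\sqrt{\sigma T/2\eta}=\frac12\sqrt{\sigma T/\eta}$ is that of the unbounded pure shear of Ref.~\cite{cocconi} at large dissipation.\\

\paragraph*{Conclusion ---}For controllable planar devices, we have solved the problem of information-optimal mixing in a closed container to leading order in $\ln\Pe$ [Eqs.~\eqref{eq:law} and \eqref{eq:threshold}]. At this order, folding and the slow fluid near walls add nothing to the cost set by stretching. This gives an operational meaning to entropy maximisation as a design principle \cite{dalessandro}. In every dimension we have also found the optimal constant over devices.

Several questions remain. The device is fixed before $\Pe\to\infty$, and we obtain no rate of convergence. We do not know whether $\cC_-=\cC_+$ for every controllable three-dimensional device. A gap would require the best motions to produce filaments in one part of the fluid and sheets in another. Finally, our estimates do not determine the exact minimisers at finite $\Pe$, and so do not decide whether these are symmetric under time reversal.

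\section*{End Matter}

\appendix

\section{Preliminaries and proof of Theorem~\ref{thm:main}(i)}\label{a:converse}

Write $\eps=\Pe^{-1/2}$ and $L=\ln(1/\eps)$. The positive constants $C,c$ are independent of $\eps$, which is always taken small enough. By $O(\eps^\infty)$ we mean smaller than every power of $\eps$.

Each mode has zero flux through every component of the wall, so it is the divergence of an antisymmetric tensor. Extending this tensor extends the mode to a smooth, compactly supported, divergence-free field on $\mathbb R^d$. For a fixed Brownian path, Eq.~\eqref{eq:sde} without reflection then defines volume-preserving diffeomorphisms, the \emph{noisy maps}.

Call a time interval \emph{quiet} if $\sqrt{2D}|W_t-W_s|\le\eps L$ throughout it. This fails with probability $O(\eps^\infty)$. All norms on the device are equivalent to $\|\E\|$. By Gr\"onwall's inequality, over an interval of bounded total strain the noisy map and its inverse have bounded derivatives of each order. If the interval is quiet, they are within $O(\eps L)$ of their noiseless versions in $C^2$. In particular, a tracer that starts such an interval at distance at least $\eps^{1/2}$ from the wall does not touch the wall.

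We also use Nash's bound \cite{nash}: with or without reflection, the transition density over a time $t\le T$ is at most $C(Dt)^{-d/2}$. The constant is independent of the flow, which drops out of the energy estimate.

To prove Theorem~\ref{thm:main}(i), take any protocol with $\ell\le2bL$. Fix $N$ and cut the protocol into $n=\lceil2bL/N\rceil$ intervals of strain at most $N$, with flow maps $\Phi_0,\dots,\Phi_{n-1}$. Partition space into cubes of side $r=\eps L^2$, and let $Z_j$ be the cube occupied after $j$ intervals.

The tracer is uniformly distributed at all times. Outside an event of probability $O(\eps^{1/2})$, it ends the next interval within $r$ of $\Phi_j(Z_j)$. Linearising $\Phi_j$ at any point $x\in Z_j$ shows that this neighbourhood meets at most $C_dJ(\nabla\Phi_j(x))$ cubes, where $C_d$ depends only on $d$. There are $O(r^{-d})$ cubes, so the exceptional event adds at most $\ln2+o(1)$ to the conditional Shannon entropy. Thus
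\[
 S(Z_{j+1}|Z_j)\le\int_V\ln J(\nabla\Phi_j)+C_d' .
\]
Data processing and $S(Z_n)\ge d\ln(1/r)$ give
\[
 I\ge I[Z_0;Z_n]\ge d\ln(1/r)-\sum_{j<n}S(Z_{j+1}|Z_j).
\]
Letting $\eps\to0$ and then $N\to\infty$, we obtain $I[Z_0;Z_n]\ge(d-2b\cC_+)L-o(L)$, uniformly over protocols.

Finally, the joint law of $(Z_0,Z_n)$ is within $\Delta$ of the product law. Fano's inequality, applied to an optimal coupling of the two, gives $I[Z_0;Z_n]\le\ln2+\Delta(2dL+C)$. This proves both claims. \hfill$\square$

\section{The random stroke}\label{a:stroke}

From now on the device is controllable. Fix $\theta\in(0,1/4)$. Let $K$ be the set of points of $V$ at distance at least $r_0$ from the wall, with $r_0>0$ so small that $|K|>1-\theta$. For a pair $z=(x,x')$ of distinct points write $\delta=x'-x$. Maps act on both members of a pair.

\begin{lemma}\label{lem:stroke}
There is a family of protocols, indexed by $a\in[-\alpha,\alpha]^q$, with a common duration $\ell_0$ and $\|\E\|\le1$, whose flow maps $g_a$ include $g_0=\mathrm{id}$ and the flows of all modes for short times. Let $G_a$ be the noisy map when the protocol is rescaled to a quiet interval, with the Brownian path fixed. For uniformly distributed $a$:

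\noindent(a) If $x\in K$, then $(g_ax,\nabla g_a(x))$ has density at most $C$ on $\mathbb R^d\times SL_d$.

\noindent(b) If $z\in K^2$, then $G_az$ has density at most $C|\delta|^{-d}$.

\noindent(c) The operator $Q\psi=\langle\psi\circ G_a^{-1}\rangle_a$ on $L^2(\mathbb R^{2d})$ obeys
\begin{equation}\label{eq:gap}
 \|Q\psi\|_2^2\le\|\psi\|_2^2-c\min_{\bar\psi\in\mathbb R}\int_{K^2}|\psi-\bar\psi|^2 .
\end{equation}
Statements (b) and (c) also hold with $G_a^{-1}$ in place of $G_a$.
\end{lemma}

\emph{Proof.} Choose a connected open set $U\supset K$ with $\overline U\subset V$. As in the orbit theorem \cite{sussmann}, consider the transported modes $\phi_*u_i$, where $\phi$ belongs to the group generated by the flows $e^{su_i}$. Their closed span in $C^\infty$ is invariant under this group. It is therefore stable under brackets with the $u_i$ and contains their Lie algebra.

For a field $w$ put
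\[
 R_zw=\big(w(x),\,[w(x')-w(x)]/|\delta|\big).
\]
If $\delta\to0$ in the direction $e$, this tends to $(w(x),\nabla w(x)e)$. Adding these limits compactifies the set of distinct pairs in $\overline U$. By (H1), (H2) and compactness, there are finitely many transported modes $w_1,\dots,w_q$ such that $a\mapsto R_z\sum a_iw_i$ is onto $\mathbb R^{2d}$, with singular values bounded below uniformly in $z$. We include the modes themselves, and enough fields for the values and gradients to span $\mathbb R^d\times\mathfrak{sl}_d$ at every point of $K$. Set
\[
 g_a=e^{a_qw_q}\circ\dots\circ e^{a_1w_1}.
\]
The device can execute each factor, since the flow of $\phi_*u_i$ is $\phi\circ e^{su_i}\circ\phi^{-1}$. We let $s$ enter as an amplitude in a time slot of fixed length. Gr\"onwall's inequality also controls derivatives in these amplitudes, so
\begin{equation}\label{eq:da}
 \partial_{a_i}G_a^{\pm1}=\pm w_i+O(\alpha+\eps L)\quad\text{in }C^1 .
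\end{equation}

We use an elementary fact. Suppose that a $C^1$ map on a cube has derivative everywhere sufficiently close to one surjective matrix. Then the image of the uniform law has a bounded density, which is also bounded below near the image of any point of the concentric half-size cube. The constants depend only on the cube and on bounds for the singular values of the matrix. Indeed, on each slice orthogonal to the kernel the map is injective with Jacobian bounded above and below, and the inverse function theorem applies uniformly.

Fix $\alpha$ small. In a chart of $SL_d$, this fact gives (a). For (b), describe the image pair $\tilde z$ by the coordinates $(\tilde x,\tilde\delta/|\delta|)$ and use \eqref{eq:da}. Returning to the original coordinates gives the factor $|\delta|^{-d}$.

For (c), let $a'$ be an independent copy of $a$. Volume preservation gives
\[
 \|\psi\|_2^2-\|Q\psi\|_2^2=\frac12\Big\langle\int|\psi(z)-\psi(G_{a'}^{-1}G_az)|^2dz\Big\rangle .
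\]
The map $a'\mapsto G_{a'}^{-1}G_az$ takes the value $z$ at $a'=a$. By the lower density bound, the right-hand side is at least a constant times
\[
 \mathcal E=\int_{U^2}\frac{dz}{|\delta|^d}\int_{B(z,c)}|\psi(z)-\psi(\tilde z)|^2d\tilde z,
\]
where $B(z,c)=\{\tilde z:|\tilde x-x|<c,\ |\tilde\delta-\delta|<c|\delta|\}$.

Cover the distinct pairs of $K^2$ by cells $B(z,c')\subset U^2$ with $c'\ll c$. Boundedly many cells suffice in each shell $|\delta|\asymp2^{-j}$, and their volumes are of order $2^{-jd}$. Shell $0$ collects all separations above a fixed small length. After adding boundedly many cells per shell, each cell in shell $j$ is joined to one reference cell by a chain of overlapping cells in shells $i\le j$. To build the chain, dilate $\delta$ at fixed $x$ until it has a fixed length, and then use that $U^2$ without its diagonal is connected.

Let $\mathcal E_i$ be the contribution to $\mathcal E$ of points $z$ in the cells of shell $i$. For such a cell, the integral of the squared deviation of $\psi$ from its mean is at most $C\mathcal E_i$. The mean differs from that on any overlapping cell by at most $C2^{id/2}\mathcal E_i^{1/2}$. With $\bar\psi$ the mean on the reference cell, Young's convolution inequality gives
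\[
 \int_{K^2}|\psi-\bar\psi|^2\le C\sum_j\Big(\sum_{i\le j}2^{-(j-i)d/2}\mathcal E_i^{1/2}\Big)^2\le C\mathcal E .
\]
This proves (c). The same argument applies to the inverse maps. \hfill$\square$

\section{The protocol and its Lyapunov exponents}\label{a:exponents}

Let $\Phi$ be a motion of the device with total strain at most $N$, parametrised to have duration $N$ and $\|\E\|\le1$. A \emph{cycle} is a stroke followed by this motion. Its noiseless map is $f_j=\Phi\circ g_{a^j}$, where the $a^j$, $j\in\mathbb Z$, are independent and uniform. We run
\begin{equation}\label{eq:n}
 n=\lfloor2bL/(N+\ell_0)\rfloor
\end{equation}
cycles, rescaled uniformly to total duration $T$. Then $\|\E\|\le2bL/T$, so every realisation meets both constraints of Theorem~\ref{thm:main}.

A subset of $V$ that is invariant up to null sets under almost every $f_j$ is, by continuity in $a$, invariant under $\Phi$ and every $g_a$. Its indicator is thus annihilated by the modes and their brackets, and is constant by (H1). By the random ergodic theorem \cite{kifer}, the absence of non-trivial invariant sets implies that the joint dynamics of the sequence $(a^j)$ and a uniform point of $V$ is ergodic.

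The theorem of Oseledets \cite{arnold} now gives constant exponents $\lambda_1\ge\dots\ge\lambda_d$ per cycle, with zero sum. They are the growth rates of the singular values. It also gives a measurable invariant splitting into subspaces on which vectors grow at these rates, in both directions of time. Put $h=\sum_i(\lambda_i)_+$.

\begin{lemma}\label{lem:h}
For every $k$,
\[
 \int_V\ln J_k(\nabla\Phi)-2c_d\sqrt\theta N-C\le h\le\cC_-(N+\ell_0),
\]
where $C$ depends on the stroke but not on $\Phi$ or $N$.
\end{lemma}

\emph{Proof.} The sum $\lambda_1+\dots+\lambda_k$ is the mean growth rate of $\ln J_k$, and $h$ is the largest of these sums. This gives the upper bound.

For the lower bound, transport a $k$-plane from a uniform point. Let $x$ and the unit $k$-vector $\xi$ be its position and orientation before a cycle. Put $y=g_ax$ and $\mathsf B=\nabla g_a(x)$. Both $x$ and $y$ are uniform. During the cycle, the $k$-volume is multiplied by at least
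\[
 J_k(\nabla\Phi(y))\,\big|\xi_*(y)\cdot(\wedge^k\mathsf B)\xi\big|,
\]
where $\xi_*(y)$ represents the plane most expanded by $\nabla\Phi(y)$. Up to rotations, which preserve Haar measure, the last factor is a minor of $\mathsf B$. Its logarithm is locally integrable on $SL_d$. For $x\in K$, Lemma~\ref{lem:stroke}(a) therefore bounds the conditional mean of this logarithm below by $-C$.

For $x\notin K$, Eq.~\eqref{eq:cd} shows that the logarithmic growth falls short of $\ln J_k(\nabla\Phi(y))$ by at most $C+2c_d\int|\E|dt$, integrated along the motion from $y$. As a function of $y$, this integral has $L^2$ norm at most $N$. By Cauchy--Schwarz, its mean on the event $x\notin K$ is at most $\sqrt\theta N$. Summing over cycles completes the proof. \hfill$\square$

By subadditivity, we can choose $k$ and $\Phi$ with $\int\ln J_k(\nabla\Phi)\ge\cC_-N-1$. Taking $\theta$ small and then $N$ large makes
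\begin{equation}\label{eq:rate}
 \lim hn/L\quad\text{arbitrarily close to}\quad2b\,\cC_- .
\end{equation}

\section{Pairs of tracers}\label{a:pairs}

Fix $\theta$, $N$ and $\Phi$. In this appendix tracers are not reflected, and the Brownian increments \emph{during strokes} are frozen and quiet. All estimates are uniform in these increments. Probabilities include the average over the $a^j$.

\emph{Typical paths.} Let $x_j$ be the position before cycle $j$ of a tracer started uniformly in $V$. Given all strokes, $x_j$ has density at most one. Appendix~\ref{a:converse} shows that, with probability $1-o(1)$, the tracer never touches the wall and
\begin{itemize}
\item[(T0)] $x_j\in V$ and $|x_{j+1}-f_j(x_j)|\le C\eps L$ for all $j$.
\end{itemize}
Let $A_j^m$ be the gradient at $x_j$ of the noiseless map from time $j$ to time $j+m$, for either sign of $m$. Over $m$ cycles, errors in positions and gradients are amplified by at most $e^{C|m|}$. Fix $\gamma_0>0$ such that this is at most $\eps^{-1/4}$ for $|m|\le\gamma_0L$. For any given $j$, and $m\le\gamma_0L$ of order $L$, the following hold with probability $1-o(1)$:
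\begin{itemize}
\item[(T1)] the singular values of $A_j^m$ are $e^{\lambda_im+o(L)}$;
\item[(T2)] $|A_j^me|\,|A_j^{-m}e|\ge e^{-o(L)}|e|^2$ for all vectors $e$;
\item[(T3)] at least $3m/4$ of $x_j,\dots,x_{j+m-1}$ lie in $K$.
\end{itemize}
The errors $o(L)$ can be taken deterministic. Property (T1) follows from the theorem of Oseledets. For (T2), keep the largest component of $e$ in the invariant splitting. Its forward and backward growth rates cancel, and the norms of the projections, being stationary, are $e^{o(L)}$ in probability. Property (T3) follows from Birkhoff's theorem for a compact subset of the interior of $K$ of volume greater than $3/4$, because the tracer follows the noiseless orbit within $o(1)$.

Reading the path backwards, through the positions just after the strokes, gives a process of the same form once an immaterial last stroke is appended. Its cycles are $\Phi^{-1}\circ g_a^{-1}$, its diffusive kernels are the transposed ones, and its exponents are $-\lambda_i$. Everything below applies to it as well.

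We will use (T1)--(T3) for a bounded number of blocks $(j,m)$, chosen in the proofs, in each direction of time. A path is \emph{typical} if these conditions and (T0) hold. It is typical up to $n'$ if the conditions involving only the first $n'$ cycles hold. A pair is typical if both its paths are.

\emph{Two measures on pairs.} Under $\PP$, two tracers start at the same uniform point of $V$, share the strokes, and have independent noise between strokes. Write $\delta_j=x'_j-x_j$. Let $\PP^{\leftarrow}$ be the corresponding law for the reversed process.

The measure $\MM$ is the product of the two path densities, averaged over strokes, with a common initial point and a common final point, each integrated once over $V$. Thus, if $\tilde p(x,y)$ is the part of the transition density carried by a set of paths, then $\langle\iint\tilde p^2\rangle_a$ is the $\MM$-mass of pairs from that set. The kernel of one cycle is at most $\eps^{-d-o(1)}$, by Nash's bound.

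Fix $\beta\in(0,1/4)$. A pair is \emph{close} up to $n'$ if $|\delta_j|\le\eps^\beta$ for all $j\le n'$.

\begin{lemma}\label{lem:close}
(a) For every $\kappa>0$, the $\MM$-mass of pairs that are typical and close up to $n$ is at most $\eps^{-d-\kappa}e^{-hn}$.

\noindent(b) If $s\lambda_1>1$, the $\PP$-probability of being typical and close up to $sL\le n$ is at most $\eps^c$, for some $c>0$.
\end{lemma}

\emph{Proof.} We first bound the separation of a pair that is typical and close up to a time $n'$ of order $L$. Use short blocks of length $M=\lfloor\gamma L\rfloor$, with $\gamma\ll\beta$. By (T0),
\begin{equation}\label{eq:lin}
 \delta_{j\pm M}=A_j^{\pm M}\delta_j+O\big(e^{CM}(\eps L+|\delta_j|^2)\big),
\end{equation}
while $|A_j^{\pm M}\delta_j|\ge e^{-CM}|\delta_j|$. The error is negligible when $\eps e^{3CM}\le|\delta_j|\le\eps^\beta$. Put $\Lambda_i=\ln\max(|\delta_{iM}|,\eps e^{3CM})$. Then
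\[
 \Lambda_{i+1}+\Lambda_{i-1}\ge2\Lambda_i-o(L).
\]
This is trivial when $\Lambda_i$ takes its least possible value, and otherwise follows from (T2). There are boundedly many blocks, so $\Lambda_i$ lies below its chord up to $o(L)$. Interpolating within blocks and using $\delta_0=0$, we get
\begin{equation}\label{eq:chord}
 \ln\frac{|\delta_j|}{\eps}\le\frac j{n'}\Big(\ln\frac{|\delta_{n'}|}{\eps}\Big)_++C\gamma L
\end{equation}
for $j\le n'$, with $C$ independent of $\gamma$.

Next consider a long block $(j,m)$ with $j\ge1$ and $m\le\gamma_0L$. Condition on the strokes, on the whole first path, and on the second path up to $j-1$. For $r\le\min(r',\eps^{3/4})$,
\begin{multline}\label{eq:volume}
 \PP(|\delta_j|\le r,\ |\delta_{j+m}|\le r')\\
 \le\eps^{-d-o(1)}\prod_i\min\Big(r,\frac{r'}{s_i(A_j^m)}\Big)+O(\eps^\infty).
\end{multline}
To see this, also fix quiet noise for the second tracer during the block. The density of $x'_j$ is still at most $\eps^{-d-o(1)}$. On the ball of radius $r$ about $x_j$, the gradient of its noisy map is within $1$ of $A_j^m$. The difference $e$ of two admissible values of $x_j'$ therefore satisfies $|e|\le2r$ and $|A_j^me|\le4r'$. This bounds their volume and proves \eqref{eq:volume}.

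For (a), we have $\delta_n=0$, so \eqref{eq:chord} gives $|\delta_j|\le r=\eps^{1-C\gamma}$ throughout. Bounding the last transition of the second tracer replaces $\MM$ by $\eps^{-d-o(1)}\PP$. Cover $[1,n-1]$, except for boundedly many cycles, by $B$ long blocks separated by single cycles, with $B$ independent of $\gamma$ and $\eps$. Applying \eqref{eq:volume} with $r'=r$ and (T1) to each block in turn gives the bound
\[
 \eps^{-d-CdB\gamma-o(1)}e^{-hn}.
\]
Now take $\gamma$ small.

For (b), use the single long block $(1,m)$ with $m=\lfloor\min(\gamma_0,s/2)L\rfloor$. We have $|\delta_1|\le C\eps L$, and \eqref{eq:chord} gives $|\delta_{1+m}|\le\eps^{1-C\gamma}e^{m/s}$. By \eqref{eq:volume}, the probability is at most $\eps^{-C\gamma-o(1)}e^{-(\lambda_1-1/s)m}$. Again take $\gamma$ small. \hfill$\square$

\emph{Separation.} Call $j$ a \emph{visit} if $(x_j,x_j')\in K^2$, and a \emph{wide visit} if also $|\delta_j|\ge\eps^{2\beta}$. By (T3), a typical pair has at least $M/2$ visits in each short block. It therefore has at least $k/4$ visits in any $k\ge4M$ consecutive cycles. If $|\delta_j|>\eps^\beta$, then by (T0) and $\gamma\ll\beta$ it has a wide visit within $2M$ cycles of $j$.

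Fix $\rho>0$ such that $\mathcal R=\{z\in K^2:|\delta|\ge\rho\}$ has positive volume. A visit in $\mathcal R$ is a \emph{renewal}.

\begin{lemma}\label{lem:renewal}
We have $\lambda_1>0$. If $s\lambda_1>1$, the $\PP$-probability of being typical up to $sL\le n$, with no renewal before that time, is at most $\eps^c$, for some $c>0$.
\end{lemma}

\emph{Proof.} If $\psi$ vanishes on $\mathcal R$, Cauchy--Schwarz bounds the minimum in \eqref{eq:gap} below by $|\mathcal R|\,|K|^{-2}\int_{K^2}\psi^2$. Hence, for some fixed $\vartheta\in(0,1)$,
\[
 \|Q\psi\|_2^2\le\int_{(K^2)^c}\psi^2+\vartheta^2\int_{K^2}\psi^2 .
\]
Evolve a pair density, deleting it on $\mathcal R$ and multiplying it by $1/\vartheta$ on the rest of $K^2$ before each stroke. Its $L^2$ norm does not increase, since the evolution between strokes is doubly stochastic. The mass in $V^2$ is at most the $L^2$ norm. Starting from a density $\psi$, the probability of spending $k$ cycles without renewal, making at least $k/4$ visits and ending in $V^2$ is therefore at most
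\begin{equation}\label{eq:escape}
 \vartheta^{k/4}\|\psi\|_2 .
\end{equation}

Suppose that $\lambda_1=0$. Iterating \eqref{eq:lin} with (T1) and small $\gamma$ gives $|\delta_j|\le\eps^{1/2}$ for all $j\le n$. A typical pair then has no renewal. But the pair density at time $1$ has $L^2$ norm at most $\eps^{-d-o(1)}$, so \eqref{eq:escape} with $k=n-1$ tends to zero when $b$ is large. The exponents do not depend on $b$, and this is a contradiction.

Now choose $s'\in(1/\lambda_1,s)$. Pairs that are close up to $s'L$ are covered by Lemma~\ref{lem:close}(b). The others have a wide visit by time $s'L+2M$. After the stroke at a given wide visit, the pair density has $L^2$ norm at most $C\eps^{-d\beta}$, by Lemma~\ref{lem:stroke}(b). For small $\gamma$, at least $(s-s')L/2$ cycles remain. Summing \eqref{eq:escape} over the time of the visit gives $Cn\eps^{-d\beta}\vartheta^{(s-s')L/8}$. This is at most a positive power of $\eps$ if $\beta$ is small. \hfill$\square$

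\section{Proof of Theorem~\ref{thm:main}(ii)}\label{a:finish}

Lemmas~\ref{lem:h} and \ref{lem:renewal} give $\cC_->0$.

Cut a pair of paths at stroke $j$. Let $F_-$ and $F_+$ be events determined by the positions and strokes on the two sides of the cut. By independence of the strokes, $\MM(F_-\cap F_+)$ is the integral of a product of two densities: the forward pair density on $F_-$, taken after stroke $j$, and the backward pair density on $F_+$. If $F_-$ implies a wide visit at $j$, Lemma~\ref{lem:stroke}(b) gives
\begin{equation}\label{eq:cut}
 \MM(F_-\cap F_+)\le C\eps^{-2d\beta}\,\PP(F_-)\,\PP^{\leftarrow}(F_+).
\end{equation}

\emph{Mutual information.} A typical pair is either close throughout or has a wide visit. By Lemma~\ref{lem:close}(a) and \eqref{eq:cut}, the total mass of typical pairs is at most
\[
 \mathcal Z=\eps^{-d-\kappa}e^{-hn}+Cn\eps^{-2d\beta}.
\]
Let $\tilde p$ be the part of the transition density carried by typical paths that avoid the wall, integrated over the quiet stroke noise that we had frozen. Then $\tilde p\le p$ and $\langle\iint\tilde p\rangle_a=1-o(1)$. Jensen's inequality gives $\langle\iint\tilde p^2\rangle_a\le\mathcal Z$. We have
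\[
 p\ln p\le\tilde p\ln\tilde p+(p-\tilde p)\ln(p-\tilde p)+p\ln2 .
\]
Apply Jensen's inequality to the first term and Nash's bound $p\le C\eps^{-d}$ to the second. This gives
\[
 \langle I\rangle_a\le\ln(1+\mathcal Z)+o(L).
\]
Some sequence of strokes does at least as well as the mean. Since $\kappa$ and $\beta$ are arbitrarily small, Eq.~\eqref{eq:rate} proves \eqref{eq:ach}.

\emph{Complete mixing.} If $\cC_-b>d/2$, then for every small $\theta$ we can arrange $\lim hn/L>d$. The ratio $h/\lambda_1$ is at most the number of positive exponents, and $h/|\lambda_d|$ is at most the number of negative ones. Hence
\[
 \frac1{\lambda_1}+\frac1{|\lambda_d|}\le\frac dh<\lim\frac nL .
\]
Choose $s_+>1/\lambda_1$ and $s_->1/|\lambda_d|$ with $s_++s_-<\lim n/L$. Put $n_1=\lfloor s_+L\rfloor$ and $n_2=n-\lfloor s_-L\rfloor$. Let $F_1$ be the event of a renewal before $n_1$, and $F_2$ the event of a renewal of the reversed pair at a time after $n_2$.

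Decompose according to the first renewal and apply Lemma~\ref{lem:stroke}(b). Since the later evolution is doubly stochastic, the forward density $\psi_j$ on $F_1$ is bounded by a constant for $j\ge n_1$. The backward density on $F_2$ is likewise bounded for $j\le n_2$. Both have mass at most one. There are three kinds of typical pairs.

If exactly one of $F_1,F_2$ occurs, one density is bounded and the other has mass at most $\eps^c$, by Lemma~\ref{lem:renewal}. These pairs have mass $o(1)$.

If neither occurs, choose a new $\beta<c/4d$. Pairs that are close throughout have mass $o(1)$, by Lemma~\ref{lem:close}(a) with small $\kappa$. The others have a wide visit at some time $j$. Apply \eqref{eq:cut}, using Lemma~\ref{lem:renewal} for the forward factor if $j\ge n_1$ and for the backward factor otherwise. The total is at most $Cn\eps^{c-2d\beta}=o(1)$.

Suppose finally that both occur. Summing \eqref{eq:gap} over the cycles between $n_1$ and $n_2$ gives a time $j_*$ in this range with
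\[
 \int_{K^2}|\psi_{j_*}-\bar\psi|^2\le C/L ,
\]
where $\bar\psi\le|K|^{-2}$ is the mean over $K^2$. Add the requirement $x_{j_*}\in K$ to the definition of $\tilde p$. This removes mass at most $\theta+o(1)$. Integrating $\psi_{j_*}$ over $K^2$ against the bounded backward density shows that the remaining pairs have mass at most $|K|^{-2}+o(1)$.

Altogether,
\[
 \Big\langle\iint(\tilde p-1)^2\Big\rangle_a\le\frac1{(1-\theta)^{2}}-2(1-\theta)+1+o(1),
\]
which is $O(\theta)+o(1)$ with an absolute constant. Since $\Delta=\iint(1-p)_+\le\iint|1-\tilde p|$, we obtain $\limsup\Delta_*=O(\sqrt\theta)$. Letting $\theta\to0$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:universal}}\label{a:laminate}

The upper bound follows from \eqref{eq:cd}. For the lower bound, let $k=\lfloor d/2\rfloor$. We first construct, for each large $N$, a smooth compactly supported incompressible motion in $V$ with
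\begin{equation}\label{eq:goal}
 \ell<N,\qquad\int_V\ln J_k(\nabla\Phi)>c_d(N-2).
\end{equation}

\emph{Layering.} Consider smooth paths $\mathsf F:[0,1]\to SL_d$ with $\mathsf F(0)=\mathbb I$. Call a finite list $\{\mathsf F_i\}$ \emph{realisable} if there are smooth compactly supported incompressible flows $\Phi_t$, with uniformly bounded velocity gradients, such that $\nabla\Phi_t=\mathsf F_i(t)$ on disjoint open sets $V_i$ that fill $V$ up to an arbitrarily small volume. The list $\{\mathbb I\}$ is realisable.

A list stays realisable when an entry $\mathsf F_i$ is replaced by the two paths
\begin{equation}\label{eq:split}
 \mathsf F_i(t)\big(\mathbb I\pm\Gamma(t)\,e\otimes e'\big),
\end{equation}
where $e,e'$ are orthonormal and $\Gamma$ is smooth with $\Gamma(0)=0$. To see this, use a divergence-free cut-off, as in Ref.~\cite{muller}:
\[
 u=(e\,\partial_{e'}-e'\partial_e)\big[\chi(x)\,r^2\,\Theta(e'\cdot x/r)\big].
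\]
Here $\chi$ is compactly supported in $V_i$ and equals one on most of it. The function $\Theta$ is smooth and periodic, with $|\Theta''|\le1$ and $\Theta''=\pm1$ on intervals filling most of a period. For small $r$ we have $|\nabla u|\le2$ and $|u|=O(r)$. The flow $\Phi_t\circ e^{\Gamma(t)u}$ has the gradients \eqref{eq:split} on most of $V_i$. Its velocity gradient changes by $\dot\Gamma\,\mathsf F_i\nabla u\,\mathsf F_i^{-1}$, which is bounded independently of the exceptional volume.

\emph{Twinning.} Say that $\mathsf F$ has \emph{stretches} $\mu(t)\in\mathbb R^d$ if $\mathsf F^T\mathsf F=\mathrm{diag}(e^{2\mu_i(t)})$ in an orthonormal basis independent of $t$. Its strain rate then has eigenvalues $\dot\mu_i$. Let $\mathsf T_{ij}$ keep $\mu_i+\mu_j$ and the other components fixed, and replace $s=\mu_i-\mu_j$ by $\ln\cosh s$.

If $\mathsf F$ has stretches $\mathsf T_{ij}\mu$, apply \eqref{eq:split} with $e,e'$ its principal axes $i,j$ and $\Gamma=\tanh s$. The corresponding block of $\mathsf F^T\mathsf F$, divided by $e^{\mu_i+\mu_j}$, changes as
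\[
 \begin{pmatrix}\cosh s&0\\0&1/\cosh s\end{pmatrix}\mapsto
 \begin{pmatrix}\cosh s&\pm\sinh s\\\pm\sinh s&\cosh s\end{pmatrix}.
\]
The new eigenvectors are independent of $t$, and the eigenvalues are $e^{\pm s}$. Both new paths thus have stretches $\mu$.

Our target is $\mu(t)=(N-1)t\hat\mu$, where $\hat\mu$ is the unit vector with zero sum, $k$ equal positive entries and $d-k$ equal negative entries. Its positive entries sum to $c_d$. Apply the maps $\mathsf T_{ij}$ to it $P$ times, cycling through all pairs of indices, and call the result $\nu$.

Each step multiplies the components of $\mu(t)$ and $\dot\mu(t)$ along $e_i-e_j$ by factors of modulus at most $\tanh2N<1$, and leaves the orthogonal components unchanged. A full sweep can preserve the norm of a zero-sum vector only if the vector is zero. By compactness, it contracts by a uniform factor. Hence $\nu\to0$ in $C^1$, exponentially in $P$.

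Start from $\mathsf A=\mathrm{diag}(e^{\nu_i})$ and undo the $P$ steps by \eqref{eq:split}. This gives paths $\mathsf F_i$ with stretches $\mu$, whose velocity gradients $\dot{\mathsf F}_i\mathsf F_i^{-1}$ are $O(P)$. The same splittings, started from $\mathbb I$, show that $\{\mathsf A^{-1}\mathsf F_i\}$ is realisable. The strain rates of these paths differ from those of the $\mathsf F_i$ by $O(P\|\nu\|_{C^1})$, which tends to zero. Take $P$ large and then the exceptional volume small. The total strain tends to $N-1$ and $\int\ln J_k$ tends to $c_d(N-1)$, which proves \eqref{eq:goal}.

\emph{The device.} Let $\varphi$ be smooth, positive in $V$ and zero on the wall. Consider the fields $\nabla\cdot(\varphi^2\mathsf Y)$, with $\mathsf Y$ an antisymmetric matrix of polynomials of degree at most three. They vanish at the wall. Cubic polynomials realise arbitrary first-order jets at two points and second-order jets at one point, and every affine divergence-free field has a quadratic antisymmetric potential. These fields therefore form a controllable device.

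Fix $\theta$ and construct the stroke from this device. Approximate the motion \eqref{eq:goal} by one whose velocity is piecewise constant in time, and add the finitely many velocities as new modes. The enlarged device is controllable, contains no non-zero rigid motion, and has the same stroke. Lemma~\ref{lem:h} gives
\[
 \cC_-\ge\frac{c_d(N-2)-2c_d\sqrt\theta N-C}{N+\ell_0},
\]
with $C$ and $\ell_0$ independent of $N$. Letting $N\to\infty$ and then $\theta\to0$ completes the proof. \hfill$\square$

\end{document}
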